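# Sharp Asymptotics for Optimal Categorization without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subject sorts objects into categories and forecasts an unobserved attribute by its past average in the relevant category. Mohlin (2011) showed that, on an interval of objects, the error-minimizing number of categories grows without bound, but more slowly than the number of observations. This paper gives sharp asymptotics for categories of any shape, on any standard Borel space, subject to a small floor on their probability. The conditional mean is assumed bounded, and the conditional variance is assumed bounded above and away from zero. No smoothness is needed. For an explicit effective sample size $n$, the least excess error is $(\Gamma+o(1))n^{-2/3}$, where $\Gamma$ is given by a variational formula. Unless the conditional mean has a singular distribution, the optimal number of categories has exact order $n^{1/3}$. Suppose that objects with the same conditional mean have variances within a factor $R$ of each other. If $R<11$, the constants for the error and for the number of categories have closed forms, and grouping by the mean alone is asymptotically optimal. Such grouping can be suboptimal at $R=26$. It multiplies the error constant by at most $R^{2/21}$, and this exponent is best possible.

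**Keywords:** Categorization; Prediction; Quantization; Heteroskedasticity.
**JEL codes:** C14, D83.

## 1 Introduction

Many forecasts are class averages. An insurer prices a policy from the claims in a risk class, and a lender judges an applicant by the record of a credit grade. Such classes often unite cases that look different: very young and very old drivers may have the same expected claims. The designer of a classification must therefore decide both how many classes to use and which unlike cases to pool.

Mohlin (2011) provides a model of this problem. A subject sees an attribute $x$, assigns the object to a category, and predicts a second attribute $y$ by the category's past average. Narrow categories are homogeneous but contain few observations. His Proposition 2 shows how this tension is resolved over a long life of $T$ periods: if $x$ ranges over an interval, the optimal number of categories $k$ satisfies $k\to\infty$ and $k/T\to0$. More precise results have since been obtained for convex categories, regression trees and quantile bins (Mohlin (2014, 2018), Cattaneo et al. (2024)). These restrictions on shape leave out the question of what to pool.

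I study the problem with no restriction on shape. Throughout, the conditional mean is bounded, the conditional variance is bounded above and away from zero, and categories have probability greater than a constant times $1/T$. There are two main results.

The first identifies the limit of the rescaled prediction error for every such distribution and every length of the learning phase. It also confines the rescaled number of categories between the two one-sided derivatives of this limit with respect to the noise level. The scales are $n^{-2/3}$ and $n^{1/3}$, whatever the dimension of $x$. Here $n\sim T$ for a subject who predicts only at the end of her life, and $n\sim 3T/(2\log T)$ for one who predicts throughout it.

The second result concerns pooling. It is natural to guess that objects should be grouped by their conditional mean. This is not always right, because a noisy minority spoils every average that it enters, and it can pay to confine the minority to a few categories. I show that the guess is asymptotically correct when the variances of objects with a common mean differ by a factor of at most 11, and that it can fail at a factor of 26. I also find the exact exponent of the worst-case loss.

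Section 2 sets up the model and section 3 states the results, including versions for Mohlin's original feasible set and for convex categories. Section 4 discusses implications and limitations, section 5 covers earlier work, and section 6 concludes. The proofs are collected in section 7.

## 2 Model

### 2.1 Subject and Objects

Objects $(x_t,y_t)\in X\times\mathbb R$, $t=1,\dots,T$, are independent and identically distributed. The set $X$ is a standard Borel space, for instance a Borel subset of $\mathbb R^d$. Let $P$ be the law of $x$, and put

$$\mu(x)=\mathbb E[y\mid x],\qquad s(x)=Var(y\mid x).$$

The standing assumption is that, for some constants $M,s_-,s_+$,

$$|\mu|\le M,\qquad 0<s_-\le s\le s_+ . \tag{A}$$

It holds, for example, if $X$ is a compact interval, $\mu$ and $s$ are continuous, and $s$ is positive.

Let $g$ be the density of the absolutely continuous part of the law of $\mu(x)$. This law is *singular* if $g=0$ almost everywhere. Let $P_u$ be the conditional law of $x$ given $\mu(x)=u$, and let $\bar s(u)=\int s\,dP_u$.

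### 2.2 Categories

A categorization $C$ is a finite Borel partition of $X$. Fix $\varepsilon\in(0,1)$, and let $\Psi_\varepsilon$ contain the categorizations in which every category has probability greater than $\varepsilon/T$. Some floor is needed when categories are counted, since categories of negligible probability have negligible cost.

For an interval $X$, Mohlin (2011) uses a smaller set, which I denote $\Psi_{\rho,\kappa}$. Its categories are finite unions of intervals, all ratios of their probabilities exceed $\rho\in(0,1)$, and $|C|<\kappa T$. Thus $\Psi_{\rho,\kappa}\subseteq\Psi_\varepsilon$ when $\varepsilon\le\rho/\kappa$.

The number of categories devoted to a Borel set $E\subseteq X$ is measured by

$$k_E(C)=\sum_{A\in C}P(E\mid A).$$

In particular, $k_X(C)=|C|$.

### 2.3 Prediction

During the first $L$ periods, where $1\le L<T$, the subject only observes. In each later period she sees $x_t$, makes a prediction $\hat y_t$, and then sees $y_t$. The prediction is the average of the earlier $y$-values in the category of $x_t$. If there are none, it is the average of all earlier $y$-values.

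### 2.4 Prediction Error and Optimality

No predictor can remove the error $\mathbb E[s(x)]$. The *excess error* of $C$ is therefore defined as

$$\Delta(C)=\frac1{T-L}\sum_{t=L+1}^{T}\mathbb E\left[(y_t-\hat y_t)^2\right]-\mathbb E[s(x)].$$

The first term is Mohlin's $EPE(C,T,L)$.

**Definition 1** *A member of a set of categorizations is **optimal** in that set if its excess error is within $1/T$ of the infimum over the set.*

Optimal categorizations exist in every nonempty set, and they include all exact minimizers.

Limits are taken as $T\to\infty$, with the distribution fixed and with $L$ depending on $T$ in any way. The *effective sample size* $n$ is defined by

$$\frac1n=\frac1{T-L}\sum_{t=L}^{T-1}\frac1{t+T^{1/3}}. \tag{1}$$

It satisfies $T/(2\log T)\le n\le 2T$. If $L/T\to1$ then $n\sim T$. If $L$ is fixed then $n\sim3T/(2\log T)$.

## 3 Results

### 3.1 Preliminary Results

An *environment* consists of a finite measure $Q$ on a standard Borel space and Borel functions $\mu,s$ satisfying bounds of the form (A). If $Q(A)>0$, let $\mu_A$ and $s_A$ be the averages of $\mu$ and $s$ over $A$. For $\lambda>0$ define

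$$b(A)=\int_A(\mu-\mu_A)^2\,dQ,\qquad J_\lambda(C)=\sum_{A\in C}\big(b(A)+\lambda s_A\big),\qquad F_\lambda(Q,s)=\inf_C J_\lambda(C).$$

The infimum is over all finite Borel partitions, and null sets are ignored. I call $b(A)+\lambda s_A$ the *cost* of $A$, and omit $s$ from the notation when it is understood.

The first lemma compares error with cost.

**Lemma 1** *Let $Q=P$, $\lambda=1/n$, $\theta=T^{-1/3}(\log T)^{-4}$ and $\theta'=T^{-1/3}(\log T)^4$. We have $\Delta(C)=\sum_{A\in C}e(A)$, where $e(A)$ does not depend on the other categories. There are constants $K$ and $K_\varepsilon$ such that the following hold for large $T$, uniformly in $A$ and $L$.*

***(a)*** $b(A)\le e(A)\le b(A)+K\lambda$.

***(b)*** *If $P(A)>\varepsilon/T$, then $e(A)\ge 1/(K_\varepsilon T)$.*

***(c)*** *If $P(A)\ge\theta$, then $e(A)\ge(1-o(1))(b(A)+\lambda s_A)$.*

***(d)*** *If $\theta\le P(A)\le\theta'$, then $e(A)\le(1+o(1))(b(A)+\lambda s_A)$.*

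The limiting constant is built from a local problem. Take a finite measure $\nu$ and a variance function $s$ on a space $Z$. The *strip* over an interval $I$ is the environment $I\times Z$ with measure $du\,\nu(dz)$, mean $u$ and variance $s(z)$. It describes a population whose composition is the same at every level of the mean.

Let $G(\ell)$ be the value of $F_1$ for the strip over $[0,\ell)$. Partitions of adjacent strips can be combined, so $G$ is subadditive. It is also bounded on bounded intervals. Hence

$$\gamma(\nu,s):=\lim_{\ell\to\infty}\frac{G(\ell)}\ell=\inf_{\ell>0}\frac{G(\ell)}\ell \tag{2}$$

exists. Define

$$\Gamma=\Gamma(s)=\int g(u)^{1/3}\,\gamma(P_u,s)\,du. \tag{3}$$

**Lemma 2** *As $\lambda\to0$, $\lambda^{-2/3}F_\lambda(P,s)\to\Gamma(s)$. The same holds in every environment, with $g$ and $P_u$ defined from its measure.*

### 3.2 Ex Ante Optimal Categorizations

Since $J_\lambda$ is affine in $s$, Lemma 2 shows that $c\mapsto\Gamma(s+c1_E)$ is concave for $c>-s_-$. Let $D_E^+\le D_E^-$ be its right and left derivatives at zero.

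**Proposition 1** *Assume (A), and let $C_T$ be optimal in $\Psi_\varepsilon$.*

***(a)*** $n^{2/3}\Delta(C_T)\to\Gamma$.

***(b)*** *For every Borel set $E$, all limit points of $n^{-1/3}k_E(C_T)$ lie in $[D_E^+,D_E^-]$.*

***(c)*** *We have $2\Gamma/(3s_+)\le D_X^+\le D_X^-\le2\Gamma/(3s_-)$. If the law of $\mu(x)$ is not singular, then $\Gamma>0$ and $|C_T|$ has exact order $n^{1/3}$. Otherwise $\Gamma=0$ and $|C_T|=o(n^{1/3})$.*

A concave function has at most countably many kinks. So if a constant $c\ge0$ is added to the variance, $n^{-1/3}|C_T|$ converges for all but countably many $c$.

The conclusion $k/T\to0$ is thus sharpened to $k=O(T^{1/3})$. Moreover, $k\to\infty$ whenever $\mu(x)$ has infinite support, even in the singular case, because boundedly many categories cannot make $\sum_Ab(A)$ tend to zero. If $X$ is an interval, admitting only finite unions of intervals in $\Psi_\varepsilon$ changes none of these conclusions (see the proof of Lemma 1).

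To evaluate the constants, let $R\ge1$ be the least number such that, for almost every $u$ with $g(u)>0$, the $P_u$-essential supremum of $s$ is at most $R$ times its $P_u$-essential infimum. Only objects with the same mean are compared. In particular, $R=1$ whenever the variance is a function of the mean. Put

$$c_0=\left(\frac9{16}\right)^{1/3},\qquad \Gamma_0=c_0\int g(u)^{1/3}\,\bar s(u)^{2/3}\,du .$$

**Proposition 2** *Assume (A), and let $C_T$ be optimal in $\Psi_\varepsilon$.*

***(a)*** *If $R\le11$, then $\Gamma=\Gamma_0$. If $R<11$, then for every Borel set $E$,*

$$\frac{k_E(C_T)}{n^{1/3}}\to\int\left(\frac{g(u)}{6\bar s(u)}\right)^{1/3}P_u(E)\,du. \tag{4}$$

***(b)*** *For every $R$, we have $R^{-2/21}\Gamma_0\le\Gamma\le\Gamma_0$.*

***(c)*** *On $X=[-1,1]$ there is a distribution with $R=26$ and $\Gamma<\Gamma_0$. For each integer $j\ge2$ there is one with $R=j^7$ and $\Gamma<4R^{-2/21}\Gamma_0$. These can be chosen to have continuous positive joint densities.*

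Apply Propositions 1(a) and 2(a) to the objects $(\mu(x),y)$, for which $R=1$. This shows that $\Gamma_0$ is the error constant of the best categorizations that depend on $x$ only through $\mu(x)$. For $R\le11$, no other information about an object has first-order value. For larger $R$, ignoring such information costs a factor of at most $R^{2/21}$, and the exponent cannot be lowered.

### 3.3 Extensions

#### 3.3.1 Balanced categories

The balance requirement in $\Psi_{\rho,\kappa}$ may exclude the categorizations found above. For a Lipschitz mean it does not affect the orders of growth, and its effect on the constants vanishes with $\rho$.

**Proposition 3** *Assume (A). Let $X$ be a compact interval, let $P$ have a density bounded away from zero, and let $\mu$ be Lipschitz and non-constant. Fix $\rho$ and $\kappa$, and let $C_T$ be optimal in $\Psi_{\rho,\kappa}$.*

***(a)*** *The number $|C_T|$ has exact order $n^{1/3}$. All limit points of $n^{2/3}\Delta(C_T)$ lie in $[\Gamma,\Gamma+K\rho^{1/12}]$, where $K$ depends only on the distribution.*

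***(b)*** *Given $E$ and $\delta>0$, if $\rho$ is small enough then all limit points of $n^{-1/3}k_E(C_T)$ lie in $[D_E^+-\delta,D_E^-+\delta]$.*

#### 3.3.2 Convex categories

Convexity, in contrast, has a first-order cost.

**Proposition 4** *Assume (A). Let $X$ be a compact interval, let $P$ have a positive density $f$, and let $\mu$ be continuously differentiable. If all categories of $C_T\in\Psi_\varepsilon$ are intervals, then*

$$\liminf n^{2/3}\Delta(C_T)\ge\Gamma_1:=c_0\int_X\big(f(x)\mu'(x)^2s(x)^2\big)^{1/3}dx .$$

*If $\mu$ is not monotone, then $\Gamma_1>\Gamma_0\ge\Gamma$.*

For example, if $x$ is uniform on $[0,1]$, $s$ is constant and $\mu(x)=\cos(j\pi x)$ for a positive integer $j$, then $\Gamma_1=j^{2/3}\Gamma$.

## 4 Discussion

### 4.1 Comparative Statics

For $R<11$, formula (4) makes the trade-off quantitative. Eight times the effective experience doubles the number of categories, and eight times the variance halves it. In the linear model with slope $\beta\ne0$, variance $\sigma^2$ and $x$ uniform on $[0,1]$, it gives

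$$|C_T|\sim\left(\frac{n\beta^2}{6\sigma^2}\right)^{1/3}.$$

The density that enters (4) is that of the conditional mean. An object with rare attributes but a common mean can share data with many unlike objects, so it need not receive a coarse prediction.

### 4.2 Limitations

Three questions remain open. The variance ratio at which $\Gamma=\Gamma_0$ first fails is located only between 11 and 26. At a kink of $c\mapsto\Gamma(s+c)$, I bound the limit points of $n^{-1/3}|C_T|$ but do not prove convergence. For a fixed balance parameter $\rho$, I do not determine the exact constants. The paper also says nothing about categorizations chosen after the data are seen.

## 5 Related Literature

The model and the decomposition of the error are due to Mohlin (2011). The published version, Mohlin (2014), relates the optimal size of a category to the local density, mean and variance. Its Theorem 1 is restricted to convex categories. Mohlin (2018) characterizes asymptotically optimal regression trees.

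Cube-root laws for intervals are well known, and I claim no novelty for the form of $\Gamma_1$. Kogure (1987) treats histograms with variable cells, and Cattaneo et al. (2024) derive the optimal number of quantile bins in regression. Sun et al. (2023) bin the score of a classifier and obtain the orders $n^{1/3}$ and $n^{-2/3}$, up to logarithms, by optimizing an upper bound. The lower bounds here hold against categories of every shape. Their independence of dimension is consistent with the slower minimax rates in Györfi et al. (2002), because an ex ante optimal categorization depends on the true distribution. Whitmeyer (2026) derives the shape of efficient categories of beliefs for a given number of messages, without sampling error.

The closest mathematical work is on quantization. For constant $s$, the cost $J_\lambda$ is a quantization error plus a fixed charge per category. Lemma 2 is then a form of the theorem of Panter and Dite (1951), Zador (1982) and Bucklew and Wise (1982). I borrow from that theory the scheme of treating uniform measures, piecewise uniform measures and singular parts separately (see Graf and Luschgy (2000), section 6). The new difficulty is that the charge $\lambda s_A$ depends on a category's composition, and can rise when objects are removed. Nearest-neighbor partitions then need not be optimal. The passage from the value to the number of categories is a standard envelope argument.

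## 6 Conclusion

Under bounds on the first two conditional moments and a small floor on category probabilities, the rescaled error of an optimal categorization has a limit given by a variational formula. The derivatives of this limit control the number of categories. Both constants are explicit when noise varies moderately among objects with the same mean. When it varies greatly, a subject can gain by sorting objects on their noise as well as their mean.

## 7 Appendix

The letter $K$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $M$, $s_-$, $s_+$ and a bound on total mass. We take $\lambda\le1$. Since $b(A)=\min_c\int_A(\mu-c)^2dQ$, shrinking or splitting a category never increases the sum of the $b$-terms.

### 7.1 Preliminaries

**Proof of Lemma 1.** Put $p=P(A)$, let $m_t$ be binomial with parameters $(t,p)$, and define

$$\phi_t=p\,\mathbb E[m_t^{-1};m_t>0],\qquad\psi_t=p(1-p)^t .$$

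If $m\ge1$ of $t$ past objects lie in $A$, the prediction for $A$ has mean $\mu_A$ and variance $(s_A+b(A)/p)/m$. If none do, its mean squared distance from $\mu_A$ is a number $d_t(A)\le s_++4M^2$, determined by $\mu_A$ and the first two moments of $y$ outside $A$. As in Lemma 2 of Mohlin (2011), it follows that $\Delta(C)=\sum_Ae(A)$, with

$$e(A)=b(A)+\frac1{T-L}\sum_{t=L}^{T-1}\left[\left(s_A+\frac{b(A)}p\right)\phi_t+d_t(A)\psi_t\right]. \tag{5}$$

For fixed $T$, this is continuous under changes of $A$ on sets of small probability. On an interval, restricting $\Psi_\varepsilon$ to finite unions of intervals therefore leaves the infimum of $\Delta$ unchanged.

We use the bounds

$$\frac{(1-\exp(-tp))^2}t\le\phi_t\le\frac1t\left(1+\frac3{tp}\right),\qquad\phi_t+\psi_t\le\frac4{t+1/p}. \tag{6}$$

The first follows from the Cauchy–Schwarz inequality $\Pr(m_t>0)^2\le tp\,\mathbb E[m_t^{-1};m_t>0]$. For the second, use $\frac1m\le\frac1{m+1}+\frac3{(m+1)(m+2)}$ for $m\ge1$, together with

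$$\mathbb E\frac1{m_t+1}\le\frac1{tp},\qquad \mathbb E\frac1{(m_t+1)(m_t+2)}\le\frac1{(tp)^2}.$$

The third follows from $\phi_t\le\min\{p,2/t\}$ and $\psi_t\le p/(1+tp)$.

At least half of the dates in (5) satisfy $t\ge T/2$. The first bound in (6) then gives (b).

Put $w_t=1/(t+T^{1/3})$ and $t_0=T^{1/3}(\log T)^5$. For $t\ge t_0$ we have $w_t=(1+o(1))/t$, and hence $\phi_t+\psi_t\le5w_t$. If also $p\ge\theta$, then $tp\ge\log T$, so $\phi_t=(1+o(1))w_t$ and $\psi_t=o(w_t)$.

Dates before $t_0$ occur only if $L<t_0$. In that case $\sum_{t=L}^{T-1}w_t\ge\frac12\log T$, whereas

$$\sum_{1\le t<t_0}w_t=O(\log\log T),\qquad\sum_{1\le t<t_0}(\phi_t+\psi_t)\le4\log(1+pt_0).$$

The last expression is always $O(\log T)$, and it is $O(\log\log T)$ if $p\le\theta'$.

Let $\bar\phi$ and $\bar\psi$ be the averages over $L\le t<T$. The average of $w_t$ is $\lambda$. We have therefore shown that:

- $\bar\phi+\bar\psi\le K\lambda$ for all $p$;
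- $\bar\phi\ge(1-o(1))\lambda$ for $p\ge\theta$;
- $\bar\phi=(1+o(1))\lambda$ and $\bar\psi=o(\lambda)$ for $\theta\le p\le\theta'$.

Insert these in (5). Since $b(A)/p\le M^2$ and $\lambda/\theta\to0$, parts (a), (c) and (d) follow. ■

Three further lemmas are needed for Lemma 2. Write $\omega(\eta)=\eta^{1/3}\lambda^{2/3}+\lambda$.

To *slice* a set $B$ of positive measure, put $N=\lceil(Q(B)/\lambda)^{1/3}\rceil$, divide $[-M,M]$ into $N$ equal intervals, and partition $B$ by the interval containing $\mu$. The pieces satisfy

$$\sum_Ab(A)+N\lambda\le\frac{M^2Q(B)}{N^2}+N\lambda\le K\omega(Q(B)). \tag{7}$$

In particular, $F_\lambda\le K\lambda^{2/3}$.

**Lemma 3** *Let $C$ be a partition, $0<\eta\le1/4$ and $Q(B)\le\eta$. There is a set $B'\supseteq B$ with $Q(B')\le2\sqrt\eta$ such that, when $B'$ is deleted, each surviving category keeps at least half its mass, and the survivors have total cost at most $(1+2\sqrt\eta)J_\lambda(C)$.*

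**Proof of Lemma 3.** Add to $B$ all categories with $Q(A\cap B)>\sqrt\eta\,Q(A)$. Their total mass is at most $\sqrt\eta$. Every other category keeps a fraction at least $1-\sqrt\eta$ of its mass. Its $b$-term does not increase, and its average variance grows by a factor of at most $(1-\sqrt\eta)^{-1}\le1+2\sqrt\eta$. ■

**Lemma 4** *Let $(Q,s)$ and $(Q',s')$ be environments with the same space and the same $\mu$. Put $d=\|Q-Q'\|+\|sQ-s'Q'\|$, using the total variation norm. Then*

$$|F_\lambda(Q,s)-F_\lambda(Q',s')|\le K(d^{1/12}\lambda^{2/3}+\lambda).$$

**Proof of Lemma 4.** By (7) we may assume that $d$ is small and positive. Let $h,h'$ be densities of $Q,Q'$ with respect to a common measure. Put $\eta=\sqrt d$ and

$$B=\{|h-h'|+|sh-s'h'|>\eta(h+h')\}.$$

Then $(Q+Q')(B)\le\eta$. Outside $B$ we have $h'=(1+O(\eta))h$ and $s'h'=(1+O(\eta))sh$. So the two costs of any set disjoint from $B$ agree up to a factor $1+O(\eta)$.

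Apply Lemma 3 under $Q$ to any partition. The resulting set $B'$ has $Q'(B')\le K\sqrt\eta$. Slicing it under $Q'$ gives

$$F_\lambda(Q',s')\le(1+K\sqrt\eta)F_\lambda(Q,s)+K\omega(\sqrt\eta).$$

Now use $F_\lambda\le K\lambda^{2/3}$, and exchange the two environments. ■

**Lemma 5** *Let the intervals $I_1,\dots,I_r$ partition $\mathbb R$, with no endpoint an atom of the law of $\mu$ under $Q$. As $\lambda\to0$,*

$$F_\lambda(Q)=\sum_iF_\lambda\big(Q|_{\{\mu\in I_i\}}\big)+o(\lambda^{2/3}).$$

**Proof of Lemma 5.** Combining partitions shows that $F_\lambda(Q)$ is at most the sum. For the converse, take $C$ with $J_\lambda(C)\le F_\lambda(Q)+\lambda$. Let $B$ contain the points $x$ for which $\mu(x)$ and the mean $\mu_A$ of their category lie in different intervals. For each $\delta>0$, Chebyshev's inequality gives

$$Q(B)\le Q(\mu\text{ is within }\delta\text{ of an endpoint})+K\lambda^{2/3}/\delta^2 .$$

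Hence $Q(B)\to0$. Apply Lemma 3. Each surviving category lies in a single set $\{\mu\in I_i\}$, and the survivors cost at most $F_\lambda(Q)+o(\lambda^{2/3})$. Slicing each $B'\cap\{\mu\in I_i\}$ adds $o(\lambda^{2/3})$. ■

**Proof of Lemma 2.** The argument uses only that $P$ is finite.

(i) *Strips.* The substitution $u=\lambda^{1/3}u'$ shows that the strip over $I$ has

$$F_\lambda=\lambda\,G(|I|\lambda^{-1/3})=\big(|I|\gamma(\nu,s)+o(1)\big)\lambda^{2/3}. \tag{8}$$

For $a>0$ we have $F_\lambda(aQ,s)=aF_{\lambda/a}(Q,s)$ and $F_\lambda(Q,as)=F_{a\lambda}(Q,s)$. Hence

$$\gamma(a\nu,s)=a^{1/3}\gamma(\nu,s),\qquad\gamma(\nu,as)=a^{2/3}\gamma(\nu,s). \tag{9}$$

In particular, $\gamma(\nu,s)\le K\nu(Z)^{1/3}$. By (8) and Lemma 4, $\gamma$ is continuous in $(\nu,s\nu)$ for the total variation norm.

(ii) *The singular part.* Let $S$ be a Lebesgue-null Borel set carrying the singular part of the law of $\mu$, and put $P^a=P|_{\{\mu\notin S\}}$. Given $\eta\in(0,1)$, choose a compact $S_0\subseteq S$ with $P(\mu\in S\setminus S_0)\le\eta$. Cover $S_0$ by a finite union $U$ of open intervals, of total length at most $\eta$, whose endpoints are not atoms.

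By Lemma 5, the sets $\{\mu\in U\}$ and $\{\mu\notin U\}$ can be treated separately, up to $o(\lambda^{2/3})$, under both $P$ and $P^a$. On the first set, cut $U$ into intervals of length at most $(\eta\lambda)^{1/3}$. Under either measure this costs at most $K\eta^{2/3}\lambda^{2/3}+o(\lambda^{2/3})$. On the second set the measures differ by mass at most $\eta$, so Lemma 4 applies. Thus

$$\limsup_{\lambda\to0}\lambda^{-2/3}|F_\lambda(P)-F_\lambda(P^a)|\le K\eta^{1/12}.$$

Since $\eta$ is arbitrary, it suffices to treat $P^a$.

(iii) *Common coordinates for the level sets.* Let $Z$ be the disjoint union of $[0,1]$ and $\mathbb N$, and let $\zeta$ be Lebesgue measure plus counting measure. We use the following consequence of the classification of measurable partitions (Rokhlin (1949), §4). Given a finite measure and a Borel function $\mu$ on a standard Borel space, there is a Borel map $z$ into $Z$ such that $(\mu,z)$ is one-to-one outside a null set, and the conditional law of $z$ given $\mu$ is almost surely absolutely continuous with respect to $\zeta$. On each level set, $z$ numbers the atoms and sends the atomless part to a multiple of Lebesgue measure.

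A one-to-one Borel map between standard Borel spaces is an isomorphism onto its image. We may therefore identify $P^a$ with a measure $h(u,z)\,du\,\zeta(dz)$ on $[-M,M]\times Z$. For almost every $u$, this identifies $g(u)P_u$ with $h(u,\cdot)\zeta$.

(iv) *Approximation by strips.* The map

$$H(u)=\big(h(u,\cdot),\,s(u,\cdot)h(u,\cdot)\big)$$

is integrable, with values in the separable Banach space $L^1(\zeta)^2$. Write $\gamma(H(u))$ for the corresponding strip constant. By (9), it equals $g(u)^{1/3}\gamma(P_u,s)$.

Let $H_j$ be obtained by averaging $H$ over each of $2^j$ equal subintervals of $[-M,M]$. Then $H_j\to H$ in $L^1$, and almost everywhere along a subsequence. Each $H_j$ defines an environment made of finitely many strips, with the same total mass as $P^a$ and with variances in $[s_-,s_+]$. By (8) and Lemma 5, its rescaled value tends to $\int\gamma(H_j(u))\,du$. Lemma 4 gives

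$$\limsup_{\lambda\to0}\left|\lambda^{-2/3}F_\lambda(P^a)-\int\gamma(H_j(u))\,du\right|\le K\|H-H_j\|_{L^1}^{1/12}.$$

By (i), $\gamma(H_j(u))\to\gamma(H(u))$ almost everywhere along the subsequence. This also shows that the integrand in (3) is measurable. The bound in (i) makes the functions $\gamma(H_j(\cdot))$ bounded in $L^3[-M,M]$, and hence uniformly integrable. Their integrals therefore converge to $\Gamma$. ■

### 7.2 Ex Ante Optimality

**Proof of Proposition 1.** Put $\lambda=1/n$. Here constants may also depend on $\varepsilon$. Call a category *small* if its probability is below $\theta$.

(i) *Replacing small categories.* Let $C$ be any partition, with $r$ small categories. Slice their union into at most $N\le n^{1/3}+1$ pieces. The pieces of probability at most $\varepsilon/T$ have total probability at most $N\varepsilon/T<1$. Merge all of them into one of the remaining categories. Its $b$-term rises by at most $4M^2N\varepsilon/T\le KN\lambda$.

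The resulting partition $C'$ belongs to $\Psi_\varepsilon$. By Lemma 1(a) and (7),

$$\Delta(C')\le\sum_{A\in C:\,P(A)\ge\theta}e(A)+K\omega(r\theta). \tag{10}$$

(ii) *Upper bound.* Choose $C$ with $J_\lambda(C)\le F_\lambda(P)+\lambda$. Each category costs at least $\lambda s_-$, so $r\le|C|\le Kn^{1/3}$ and $r\theta\to0$. At most $1/\theta'=o(n^{1/3})$ categories have probability above $\theta'$. Apply Lemma 1(a) to these, and Lemma 1(d) to the other categories in (10). This gives

$$\Delta(C_T)\le\Delta(C')+1/T\le F_\lambda(P)+o(\lambda^{2/3}). \tag{11}$$

(iii) *Lower bound.* Now let $r$ count the small categories of $C_T$. Optimality, (10) and Lemma 1(b) imply

$$\frac r{K_\varepsilon T}\le\frac1T+K(r\theta)^{1/3}\lambda^{2/3}+K\lambda .$$

Since $1/2\le T\lambda\le2\log T$, it follows that

$$r\le K\big(T\lambda+T^{3/2}\lambda\theta^{1/2}\big)\le\frac{KT^{1/3}}{\log T}=o(n^{1/3}).$$

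Use Lemma 1(a) for the small categories and Lemma 1(c) for the others. Then

$$F_\lambda(P)\le J_\lambda(C_T)\le(1+o(1))\Delta(C_T)+r\lambda s_+ .$$

With (11) and Lemma 2, this shows that both $n^{2/3}\Delta(C_T)$ and $n^{2/3}J_\lambda(C_T)$ tend to $\Gamma$. This proves (a).

(iv) *Counting categories.* Replacing $s$ by $s+c1_E$ adds exactly $c\lambda k_E(C)$ to the cost of $C$. Hence, for every $C$ and every fixed $c>-s_-$,

$$n^{2/3}J_\lambda(C)+c\,n^{-1/3}k_E(C)\ge n^{2/3}F_\lambda(P,s+c1_E)=\Gamma(s+c1_E)+o(1). \tag{12}$$

Take $C=C_T$ and let $T\to\infty$. Dividing by $c$, and letting $c$ tend to zero from each side, proves (b).

The functional $\Gamma$ is nondecreasing in $s$, and it is homogeneous of degree $2/3$ by (9). Thus

$$\Gamma(s+c)\ge\begin{cases}(1+c/s_+)^{2/3}\,\Gamma&\text{if }c>0,\\(1+c/s_-)^{2/3}\,\Gamma&\text{if }-s_-<c<0.\end{cases} \tag{13}$$

This gives the bounds on $D_X^\pm$. Finally, $\Gamma>0$ exactly when $\int g>0$. This follows from Proposition 2(b), whose proof does not use the present proposition. ■

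The next inequality is the source of the number 11.

**Lemma 6** *Let $\nu$ be a probability measure, and suppose that $\int s\,d\nu=1$ and $s_0\le s\le11s_0$. Let $\xi\ge0$ be bounded with $\int\xi\,d\nu=1$, and put $a=\int s\xi\,d\nu$. Then*

$$\int\xi^3d\nu\ge\frac{(2a+1)^3}{27a^2}.$$

**Proof of Lemma 6.** Put $\chi=\int(\xi-1)^2d\nu$. The Cauchy–Schwarz inequality gives

$$\int\xi^3d\nu\ge(1+\chi)^2,\qquad(a-1)^2\le\chi\,Var_\nu(s).$$

Integrating $(s-s_0)(11s_0-s)\ge0$ gives the bound of Bhatia and Davis (2000),

$$Var_\nu(s)\le(1-s_0)(11s_0-1).$$

The right side increases in $s_0$ up to $s_0=6/11$, where it takes its maximum $25/11$.

Suppose $a\ge1/2$. Then $(8a+1)/(27a^2)\le20/27<22/25$, so

$$\int\xi^3d\nu\ge1+\frac{22}{25}(a-1)^2\ge1+\frac{(8a+1)(a-1)^2}{27a^2}=\frac{(2a+1)^3}{27a^2}.$$

Suppose instead $a<1/2$. Since $s_0\le a$, we have $(1-a)^2\le\chi(1-a)(11a-1)$. So $v=1/a$ lies in $(2,11)$, and $1+\chi\ge10/(11-v)$. The desired lower bound equals $(2+v)^3/(27v)$. It therefore suffices to show that

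$$\frac{(2+v)^3(11-v)^2}v\le2700 .$$

The derivative of the left side has the sign of $-4v^2+20v-22$. Its maximum on $(2,11)$ is thus at $v=(5+\sqrt3)/2$. At this point $(2+v)(11-v)=75/2+2\sqrt3<41$ and $(2+v)/v<8/5$. Finally, $41^2\cdot8/5<2700$. ■

**Proof of Proposition 2.** Consider a strip over $[0,\ell)$ with a probability measure $\nu$ and $\lambda=1$. Put $\bar s=\int s\,d\nu$. We repeatedly use the identity

$$\min_{p>0}\left(\frac{\alpha p^2}{12}+\frac\beta p\right)=c_0\,\alpha^{1/3}\beta^{2/3}\qquad(\alpha,\beta>0). \tag{14}$$

A single category costs $\ell^3/12+\bar s$. By (2) and (14), $\gamma(\nu,s)\le c_0\bar s^{2/3}$, and hence $\Gamma\le\Gamma_0$.

For the lower bounds, use (9) to normalize $\bar s=1$. Take a category $A$ of mass $p_A$, and write the Lebesgue measure of its section at $z$ as $p_A\xi(z)$. Then $\int\xi\,d\nu=1$ and $\int s\xi\,d\nu=s_A$. A subset of the line with measure $w$ has second moment at least $w^3/12$ about any point. Hence $b(A)\ge p_A^3\|\xi\|_3^3/12$, with norms taken under $\nu$. By (14),

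$$b(A)+s_A\ge c_0\,p_A\,\|\xi\|_3\,s_A^{2/3}. \tag{15}$$

Moreover, every partition of the strip satisfies

$$\sum_Ap_A=\sum_Ap_As_A=\ell. \tag{16}$$

**(a)** If the variance ratio is at most 11, Lemma 6 bounds the right side of (15) below by $c_0p_A(2s_A+1)/3$. By (16), these bounds sum to $c_0\ell$. Undoing the normalization gives $\gamma(\nu,s)=c_0\bar s^{2/3}$. Thus $\Gamma=\Gamma_0$.

If $R<11$, the ratio for $s+c1_E$ is at most 11 when $|c|$ is small. For such $c$,

$$\Gamma(s+c1_E)=c_0\int g(u)^{1/3}\big(\bar s(u)+cP_u(E)\big)^{2/3}du .$$

Differentiate under the integral, and note that $2c_0/3=6^{-1/3}$. Proposition 1(b) then gives (4).

**(b)** Let $s_0\le s\le Rs_0$, still with $\bar s=1$. Since $\|\xi\|_3\ge1$, (15) gives $\gamma\ge c_0s_0^{2/3}$. Next, Hölder's inequality gives

$$s_A\le\|\xi\|_3\|s\|_{3/2}\le\|\xi\|_3(Rs_0)^{1/3}.$$

Consequently,

$$\|\xi\|_3\,s_A^{2/3}\ge s_A\|\xi\|_3^{2/3}(Rs_0)^{-1/9}\ge s_A(Rs_0)^{-1/9}.$$

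By (15) and (16), $\gamma\ge c_0(Rs_0)^{-1/9}$. Take the geometric mean of the two bounds on $\gamma$, with weights $1/7$ and $6/7$. The powers of $s_0$ cancel, leaving $\gamma\ge c_0R^{-2/21}$. Undo the normalization and integrate over $u$.

**(c)** Let $\nu$ have two atoms: a *noisy* one with probability $q$ and variance $R$, and a *quiet* one with variance 1.

First take $q=1/9$ and $R=26$, so that $\bar s=34/9$. Use a pattern of period $\ell$. For each integer $i$, one category holds the quiet points within $3\ell/16$ of $i\ell$. Another holds all remaining points with $u\in[i\ell,(i+1)\ell)$. In the latter category, the quiet and noisy sections have the same midpoint, and the noisy share is $1/6$. Per period, the $b$-terms sum to

$$\frac{\ell^3}{12}\left[\frac89\left(\Big(\frac38\Big)^3+\Big(\frac58\Big)^3\right)+\frac19\right]=\frac38\cdot\frac{\ell^3}{12},$$

and the average variances sum to $1+31/6=37/6$. The ends of a long strip add a bounded cost. Optimizing $\ell$ by (14) yields

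$$\left(\frac\gamma{c_0}\right)^3\le\frac38\left(\frac{37}6\right)^2=\frac{1369}{96}<\frac{1156}{81}=\bar s^{\,2}.$$

Next take $q=j^{-6}$, $R=j^7$ and the strip over $[0,j^3)$. Let one category hold all noisy points, together with the quiet points in $[0,j)$. Measuring deviations from zero shows that its $b$-term is at most $2j^3/3$. Its mass is at least $j$, so its average variance is at most $1+Rqj^3/j=1+j^3$. Divide the other quiet points into $j^3-j$ unit intervals, each of cost at most $13/12$. The total cost is at most $11j^3/4$. Since $\bar s\ge j$ and $c_0>3/4$,

$$\gamma\le\frac{11}4<4R^{-2/21}c_0\bar s^{2/3}.$$

To realize either example, take $\mu(x)=|x|$ on $[-1,1]$, with normal noise. Use density $q$ and variance $R$ for $x<0$, and density $1-q$ and variance 1 for $x>0$. Then $g=1$ on $[0,1]$, and almost every $P_u$ is a copy of $\nu$. To obtain continuity, interpolate the density and the variance linearly on $[-\delta,\delta]$. This preserves $g$ and $R$, and changes $\Gamma$ and $\Gamma_0$ by $O(\delta)$. The strict inequalities persist for small $\delta$. ■

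### 7.3 Extensions

In both proofs $\lambda=1/n$, and $K$ may depend on the distribution.

**Proof of Proposition 3.** (i) The set $\{\mu'\ne0\}$ has positive probability. By the area formula for Lipschitz functions, the image under $\mu$ of $P$ restricted to this set is absolutely continuous. Hence $\Gamma>0$.

If $X$ is divided into $N$ intervals of equal probability, $\mu$ varies by at most $K/N$ on each. Taking $N=\lceil n^{1/3}\rceil$ and using Lemma 1(a) gives $\Delta(C_T)\le K\lambda^{2/3}$ for large $T$. Lemma 1(b) then gives $|C_T|=O(T^{1/3}(\log T)^{2/3})$. So every category eventually has probability greater than $\rho/|C_T|\ge\theta$. By Lemma 1(c),

$$F_\lambda(P)\le J_\lambda(C_T)\le(1+o(1))\Delta(C_T). \tag{17}$$

This proves the lower bound on the error. It also gives $|C_T|=O(n^{1/3})$.

(ii) By (i), it suffices to prove the upper bound on the error for small $\rho$. Put $\eta=3\sqrt\rho$, and divide $X$ into $N=\lceil\eta^{1/6}n^{1/3}\rceil$ intervals $W_i$ of equal probability. Take $C$ with $J_\lambda(C)\le F_\lambda(P)+\lambda$, so that $|C|\le Kn^{1/3}$.

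Let $B$ consist of the categories with probability below $\eta n^{-1/3}$, together with a subset of probability $\eta/N$ from each $W_i$. Then $P(B)\le K\eta$. Apply Lemma 3, and use the sets $B'\cap W_i$ as new categories. For large $T$, their total cost is at most

$$K\sqrt\eta\,N^{-2}+KN\lambda\le K\eta^{1/6}\lambda^{2/3},$$

and every category now has probability at least $\eta n^{-1/3}/2$.

Split each category of probability above $2n^{-1/3}/\eta$ into pieces with probabilities between $n^{-1/3}/\eta$ and twice that amount. There are at most $\eta n^{1/3}$ such pieces, so the cost rises by at most $s_+\eta\lambda^{2/3}$.

All probabilities now lie in $[\eta/2,2/\eta]\,n^{-1/3}$. Their ratios are at least $\eta^2/4>\rho$. For large $T$, Lemma 1(d) applies and there are fewer than $\kappa T$ categories. Approximating them by finite unions of intervals gives

$$\limsup n^{2/3}\Delta(C_T)\le\Gamma+K\rho^{1/12}.$$

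(iii) By (12) and (17), for every $c>-s_-$,

$$\liminf\,c\,n^{-1/3}k_E(C_T)\ge\Gamma(s+c1_E)-\Gamma-K\rho^{1/12}.$$

For $E=X$ and large $c$, the right side is positive by (13). This completes (a). For (b), fix a positive and a negative $c$ whose difference quotients are within $\delta/2$ of $D_E^+$ and $D_E^-$, respectively. Then take $\rho$ small enough that $K\rho^{1/12}<|c|\delta/2$ for both. ■

**Proof of Proposition 4.** Passing to a subsequence, we may assume $\Delta(C_T)=O(\lambda^{2/3})$. By Lemma 1(b), $|C_T|=O(T^{1/3}(\log T)^{2/3})$. The categories of probability below $\theta$ therefore have total probability $o(1)$.

Fix disjoint compact intervals $W_1,\dots,W_r$ on which $\mu'\ne0$. Partition each $W_i$ by intersecting it with the categories of probability at least $\theta$, and slicing the remainder. Since categories are intervals, at most $2r$ of the nonempty intersections are proper parts of a category. Lemma 1(c) and (7) give

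$$\sum_iF_\lambda(P|_{W_i})\le(1+o(1))\Delta(C_T)+o(\lambda^{2/3}).$$

On $W_i$ the level sets of $\mu$ are single points, and the density of $\mu$ at $\mu(x)$ is $f(x)/|\mu'(x)|$. By Lemma 2, the strip formula in the proof of Proposition 2(a), and a change of variables,

$$\lambda^{-2/3}F_\lambda(P|_{W_i})\to c_0\int_{W_i}\big(f\mu'^2s^2\big)^{1/3}dx .$$

Letting the intervals exhaust $\{\mu'\ne0\}$ proves the lower bound.

By Sard's theorem, almost every level set of $\mu$ is finite and contains no critical point. Put $g_x=f(x)/|\mu'(x)|$. With sums taken over $x\in\mu^{-1}(u)$, a change of variables gives

$$g(u)=\sum g_x,\qquad g(u)\bar s(u)=\sum g_xs(x),\qquad\Gamma_1=c_0\int\sum g_x^{1/3}s(x)^{2/3}\,du .$$

Where $g(u)>0$, subadditivity of $t\mapsto t^{2/3}$ implies

$$g(u)^{1/3}\bar s(u)^{2/3}\le\sum\left(\frac{g_x}{g(u)}\right)^{1/3}g_x^{1/3}s(x)^{2/3}\le\sum g_x^{1/3}s(x)^{2/3}.$$

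The last inequality is strict if the level set has at least two points. A continuous function that is not monotone takes every value in some interval at least twice. Hence $\Gamma_0<\Gamma_1$. ■
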